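# Sharp limits on the second-order information carried by fixed test directions, with an application to multigrid optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust-region methods that examine curvature only along a fixed set of test directions guarantee a weak form of second-order criticality. We determine how far this guarantee can be improved by choosing the directions. The objective is the $H^1$ energy minus a convex nodal term, discretized by multilinear finite elements on a uniform periodic grid with $n$ nodes in a fixed dimension $d\ge2$. The loss of a test set is the worst-case factor by which it underestimates the concave part of the Hessian, relative to the energy.

For $N\ge n$ directions and $n\to\infty$, we prove lower and upper bounds on the optimal loss that match, leading constant included, except at explicit transition points. For polynomial $N$, the optimal loss is asymptotic to $\log_2\ln\ln n$ if $d=2$, and to $(1-2/d)\ln n/\ln\ln n$ if $d\ge3$. For larger $N$, it descends to one along a staircase of integer values. The directions used in recursive multigrid methods have a loss of order $\ln n$.

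**Keywords:** nonlinear optimization, weak second-order criticality, multilevel problems, lower bounds, trace inequality.

## 1 Introduction

When an iterative method is applied to the nonconvex problem
$$\min_{u\in\mathbb R^n}f(u),\tag{1.1}$$
one would like the Hessian to be positive semidefinite at its limit points. Trust-region methods can ensure this by estimating the smallest eigenvalue at each iteration (see Conn, Gould and Toint [4]). Gratton, Sartenaer and Toint [8] showed what remains when curvature is examined only along a fixed set $\mathcal D$ of *test directions*, and only at certain test iterations. Under the assumptions of their Theorem 3.11, every limit point $u_*$ of the test iterates is *weakly second-order critical*:
$$\nabla f(u_*)=0,\qquad \langle v,\nabla^2f(u_*)v\rangle\ge0\quad\text{for all }v\in\mathcal D.\tag{1.2}$$
Their motivation was recursive multigrid optimization [9], where $\mathcal D$ consists of the coarsest space and the coordinate vectors of all grids. Their analysis does not say how much negative curvature (1.2) can conceal, nor whether another set $\mathcal D$ would conceal less.

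For arbitrary Hessians, little can be hoped for. Approximating the semidefinite cone requires exponentially many fixed directions, or subspaces of small dimension (see Fawzi [6] and Song and Parrilo [13]). Discretized problems have much more structure. We consider Hessians of the form $A-W$, where $A$ discretizes $1-\Delta$ and $W$ is diagonal and nonnegative.

Semidefiniteness of $A-W$ is a discrete *trace inequality*, whose continuous version has been studied extensively. Maz'ya's criterion [11] determines its best constant within a factor of four, using one test for each compact set. Tests on single boxes are insufficient, as Stegenga [14] showed for the Dirichlet space, although strengthened box conditions suffice [5, 7]. Kerman and Sawyer [10] need only one test per cube, but their test functions depend on the weight. To our knowledge, the best accuracy attainable with a given number of tests independent of the weight has not been determined.

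We determine it here asymptotically, for uniform periodic grids with $n$ nodes in dimension $d\ge2$. In terms of the loss factor defined in Section 2, which equals one for a perfect test, the main consequences are as follows.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| Loss of the multigrid directions | $\Theta(\ln n)$ | $\Theta(\ln n)$ |
| Best loss with $N$ directions, $n\le N\le n^{O(1)}$ | $\sim\log_2\ln\ln n$ | $\sim(1-\frac2d)\ln n/\ln\ln n$ |
| Threshold in $\ln N$ for a loss tending to one | $(\ln n)^{2+o(1)}$ | $n^{1-2/d+o(1)}$ |

Section 2 describes the setting and states the main theorem. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 returns to the methods of [8], and Section 6 discusses extensions and limitations.

## 2 Weak criticality on a hierarchy of grids

Fix $d\ge2$. At level $i=0,\dots,r$, the torus $(\mathbb R/\mathbb Z)^d$ is divided into half-open cubic *cells* of side $2^{-i}$. Let $V_i$ be the space of continuous functions that are multilinear on each cell, and let $\phi_{i,z}$ be its nodal basis functions. Thus $V_0\subset\dots\subset V_r$, and $V_0$ consists of the constants. We identify $V_r$ with $\mathbb R^n$, $n=2^{dr}$, through nodal values. We denote by $A$ the matrix of the inner product
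$$\langle u,v\rangle_A=\int(\nabla u\cdot\nabla v+uv).$$

The objective functions of interest are
$$f(u)=\tfrac12\|u\|_A^2-\sum_zF_z(u(z)),\tag{2.1}$$
where $z$ ranges over the finest nodes and each $F_z$ is convex and twice continuously differentiable. Such functions arise from semilinear elliptic problems by nodal quadrature. Their Hessians are $A-W$, where $W=\operatorname{diag}(w_z)$ and $w_z\ge0$. We call such a $W$ a *weight*.

For a finite set $\mathcal D$ of nonzero vectors, whose normalization is immaterial, define
$$\|v\|_W^2=\sum_zw_zv(z)^2,\qquad
\lambda(W)=\max_{v\ne0}\frac{\|v\|_W^2}{\|v\|_A^2},\qquad
\lambda_{\mathcal D}(W)=\max_{v\in\mathcal D}\frac{\|v\|_W^2}{\|v\|_A^2}.$$
A critical point is second-order critical when $\lambda(W)\le1$, and weakly so when $\lambda_{\mathcal D}(W)\le1$. The *loss* of $\mathcal D$ and the optimal loss are
$$\kappa(\mathcal D)=\max_{W\ne0}\frac{\lambda(W)}{\lambda_{\mathcal D}(W)}\in[1,\infty],\qquad
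\kappa_*(N)=\inf_{|\mathcal D|\le N}\kappa(\mathcal D).$$
The maximum is attained because $\lambda_{\mathcal D}/\lambda$ is continuous on the weights of unit trace. Condition (1.2) therefore implies
$$\nabla^2f(u_*)\succeq-(\kappa(\mathcal D)-1)A,\tag{2.2}$$
and Theorem 5.2 will show that this constant cannot be reduced.

For $r\ge2$ and $N\ge n$, set $K=\log_2N$, so that $K\ge dr$, and define
$$\Gamma=\begin{cases}\displaystyle\log_2\frac{\log_2K}{\log_2(K/r)}&\text{if }d=2,\\[3mm]
\displaystyle\frac{(d-2)\,r}{\log_2K}&\text{if }d\ge3.\end{cases}\tag{2.3}$$
Our main result states that the optimal loss is essentially $\Gamma$ rounded upwards.

**Theorem 2.1** *Suppose that $d\ge2$ and $\epsilon\in(0,1)$. Then there is an $r_0=r_0(d,\epsilon)$ such that, for all $r\ge r_0$ and all $N\ge n$,*
$$(1-\epsilon)\lceil(1-\epsilon)\Gamma\rceil\le\kappa_*(N)\le(1+\epsilon)\lceil(1+\epsilon)\Gamma\rceil .$$

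Evaluating (2.3) gives the following consequences.

**Corollary 2.2** *Suppose that $d\ge2$ is fixed and $r\to\infty$.*

1. *If $n\le N\le n^c$ for a fixed $c$, then $\kappa_*(N)\sim\log_2\ln\ln n$ for $d=2$, and $\kappa_*(N)\sim(1-2/d)\ln n/\ln\ln n$ for $d\ge3$.*
2. *If $d=2$ and $\ln N=(\ln n)^{\gamma+o(1)}$ with $\gamma>1$, then $\kappa_*(N)\to\lceil\log_2\frac{\gamma}{\gamma-1}\rceil$, provided $\log_2\frac{\gamma}{\gamma-1}$ is not an integer.*
3. *If $d\ge3$ and $\ln N=n^{\gamma+o(1)}$ with $\gamma>0$, then $\kappa_*(N)\to\lceil\frac{d-2}{d\gamma}\rceil$, provided $\frac{d-2}{d\gamma}$ is not an integer.*

In the plane, for instance, the limit is 1 for $\gamma>2$, it is 2 for $4/3<\gamma<2$, and it is 3 for $8/7<\gamma<4/3$.

In what follows, $C$ and $c$ denote positive constants depending only on $d$. All asymptotic statements are for fixed $\epsilon$ and $r\to\infty$, uniformly in $N\ge n$.

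## 3 Hiding negative curvature from the test directions

We first construct a random weight that defeats any given set of $N$ directions. A sphere is covered with many much smaller spheres whose capacities add up to its own. This is the critical scaling familiar from perforated domains (see Cioranescu and Murat [3]). We repeat the operation $J$ times and displace each new sphere at random.

Each of the $J+1$ generations then contributes the same amount to $\lambda(W)$. We show that a fixed direction is very unlikely to collect more than one such amount. Throughout the construction, $\epsilon$ is smaller than a constant depending on $d$.

### 3.1 The construction

Let $\Phi(|x|)$ be the fundamental solution of $-\Delta$ on $\mathbb R^d$. Thus $\Phi(t)=\frac1{2\pi}\ln\frac1t$ if $d=2$, and $\Phi(t)$ is a positive multiple of $t^{2-d}$ otherwise. Let $p_\tau$ be the heat kernel on the torus, where $|x|$ denotes the distance to the origin. The Green function of $1-\Delta$ is $G=\int_0^\infty e^{-\tau}p_\tau\,d\tau$.

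We have $p_\tau(x)\le C\tau^{-d/2}e^{-|x|^2/4\tau}$ for $\tau\le1$, and $p_\tau\le C$ for $\tau\ge1$. Hence, for $0<\sigma\le\frac12$,
$$\int_{\sigma^2}^\infty e^{-\tau}p_\tau(x)\,d\tau\le C\Phi(\sigma),\qquad
\int_0^{\sigma^2}p_\tau(x)\,d\tau\le C\sigma^4|x|^{-d-2}.\tag{3.1}$$
Moreover, $G(x)/\Phi(|x|)\to1$ as $x\to0$. We may thus fix $\rho_0=\rho_0(d,\epsilon)$ so small that $\rho_0\le\epsilon/2$, that $\Phi(\epsilon)\le\epsilon\Phi(\rho_0)$, and that
$$G(x)\le(1+\epsilon)\Phi(\rho)\,\omega(|x|/\rho)\quad\text{for }0<|x|\le3\rho\le3\rho_0,\tag{3.2}$$
where
$$\omega(t)\stackrel{\rm def}=t^{2-d}+\epsilon t^{3/2-d}.$$
For $d=2$, this uses $\ln(1/t)\le t^{-1/2}$.

The first lemma supplies well-distributed positions for the small spheres.

**Lemma 3.1** *Suppose that $m$ is sufficiently large in terms of $d$ and $\epsilon$. Then there are unit vectors $y_1,\dots,y_m\in\mathbb R^d$, at mutual distances at least $cm^{-1/(d-3/2)}$, such that*
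$$\sum_{l\ne k}\omega(|y_k-y_l|)\le(1+C\epsilon)m,\qquad
\sum_{l\in I\setminus\{k\}}\omega(|y_k-y_l|)\le C\epsilon m\tag{3.3}$$
*for every $k$ and every index set $I$ with $|I|\le\epsilon^{2d}m$.*

**Proof.** For a unit vector $y$, the mean of $|y-y'|^{2-d}$ over the unit sphere is one, by Newton's theorem. The mean of $|y-y'|^{3/2-d}$ is finite. Draw $\lceil(1+\epsilon)m\rceil$ independent uniform points on the sphere. By the law of large numbers, any given index $k$ satisfies
$$\sum_{l\ne k}|y_k-y_l|^{2-d}\le(1+2\epsilon)m,\qquad\sum_{l\ne k}|y_k-y_l|^{3/2-d}\le Cm$$
with probability tending to one. For large $m$, some outcome therefore has at least $m$ such indices, and we keep $m$ of them. The separation and the first part of (3.3) follow. The second part follows from the bound $\omega(t)\le2\epsilon t^{3/2-d}+\epsilon^{4-2d}$, which is seen by distinguishing $t\le\epsilon^2$ from $t>\epsilon^2$. □

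Let $J\ge1$ and let $m_1,\dots,m_J$ be positive integers. Put $\Omega=\Phi(\rho_0)$, $M_0=1$ and $\delta_0=\epsilon$. For $1\le j\le J$, define $M_j$, $\rho_j$, $\delta_j$ and $q_j$ by
$$M_j=m_1\cdots m_j,\quad\Phi(\rho_j)=M_j\Omega,\quad
\delta_j=\rho_{j-1}m_j^{-1/(d-7/4)},\quad q_j=\lceil\epsilon^{2d}m_j\rceil.$$
We impose the following assumptions on these parameters and on auxiliary scales $\sigma_1,\dots,\sigma_J>0$. They are verified in Section 3.3.

**AP.1** Each $m_j$ is at least 4 and is so large that Lemma 3.1 applies and its vectors satisfy $4\delta_j\le\epsilon\rho_{j-1}|y_k-y_l|$ for $k\ne l$.

**AP.2** $\sigma_j\le\delta_j$ and $\Phi(\sigma_j)\le\epsilon\Phi(\rho_j)$.

**AP.3** $q_j[1+2\log_2(\delta_j/\sigma_j)]\ge3K$.

**AP.4** The mesh size $h=2^{-r}$ satisfies $2\sqrt d\,h\le\epsilon\rho_J$.

Note that AP.1 holds once the $m_j$ exceed a constant depending on $d$ and $\epsilon$. Assumptions AP.1–AP.2 and the choice of $\rho_0$ give
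$$2\rho_j\le\delta_j,\qquad2\delta_{j+1}\le\epsilon\rho_j,\qquad4\sigma_{j+1}\le\sigma_j,\qquad
c\,\delta_j^{2-d}\le\Phi(\delta_j)\le\epsilon M_j\Omega,\tag{3.4}$$
whenever these quantities are defined.

The spheres of generation $j$ are indexed by the $M_j$ words $\alpha=(k_1,\dots,k_j)$ with $1\le k_i\le m_i$. The centre of generation 0 is the origin. If $\alpha$ has length $j<J$, set
$$x_{\alpha k}=x_\alpha+\rho_jy_k+\delta_{j+1}\zeta_{\alpha k}.$$
Here the $y_k$ are given by Lemma 3.1 for $m=m_{j+1}$, and the $\zeta_{\alpha k}$ are independent and uniform in the unit ball. Let $B_{\alpha k}$ be the ball $B(x_\alpha+\rho_jy_k,2\delta_{j+1})$. Then
$$B(x_{\alpha k},\delta_{j+1})\subset B_{\alpha k}\subset B(x_\alpha,(1+\epsilon)\rho_j)\subset B(x_\alpha,\delta_j),\tag{3.5}$$
$$\operatorname{dist}(B_{\alpha k},B_{\alpha l})\ge(1-\epsilon)\rho_j|y_k-y_l|.\tag{3.6}$$
In particular, the balls $B_\alpha$ of any one generation are disjoint.

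Let $\mu$ be the probability measure that spreads mass $1/M_J$ uniformly over each sphere $|x-x_\alpha|=\rho_J$ of generation $J$. For a word $\alpha$ of length $j$, the *cluster* $\mu_\alpha$ is the part of $\mu$ carried by the spheres whose words begin with $\alpha$. It has mass $1/M_j$ and is supported in $B(x_\alpha,(1+\epsilon)\rho_j)$. Our weight is
$$w_z=\int\phi_{r,z}\,d\mu.\tag{3.7}$$

We first check that the contributions of the generations add up.

**Lemma 3.2** *Suppose that AP.1, AP.2 and AP.4 hold. Then, for every outcome,*
$$\lambda(W)\ge(1-C\epsilon)(J+1)\Omega .$$

**Proof.** Define
$$v(x)=\sum_{j=0}^J\frac1{M_j}\sum_{|\alpha|=j}\Big[\Phi\big(\max\{|x-x_\alpha|,(1+\epsilon)\rho_j\}\big)-\Phi(\delta_j)\Big]_+ .$$
By (3.5), the gradients of the terms are supported in essentially disjoint annuli. The Dirichlet integral of each bracket equals its maximum value. Hence, using (3.4),
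$$\int|\nabla v|^2=S\stackrel{\rm def}=\sum_{j=0}^J\frac{\Phi((1+\epsilon)\rho_j)-\Phi(\delta_j)}{M_j}\ge(1-C\epsilon)(J+1)\Omega.$$
Moreover, $v=S$ within distance $\epsilon\rho_J$ of $\operatorname{supp}\mu$. Since $v$ vanishes outside $B(0,\epsilon)$, Poincaré's inequality gives $\|v\|_A^2\le(1+C\epsilon^2)S$.

Let $v_h\in V_r$ take at each node $z$ the mean of $v$ over $z+[-h/2,h/2]^d$. Two applications of Jensen's inequality yield
$$\int v_h^2\le h^d\sum_zv_h(z)^2\le\int v^2,$$
and similarly, for each coordinate vector $e_i$,
$$\int(\partial_iv_h)^2\le h^{d-2}\sum_z\big(v_h(z+he_i)-v_h(z)\big)^2\le\int(\partial_iv)^2.$$
Thus $\|v_h\|_A\le\|v\|_A$. By AP.4, $v_h(z)=S$ whenever $w_z>0$. Since $\sum_zw_z=1$, we obtain $\lambda(W)\ge S/(1+C\epsilon^2)$. □

### 3.2 What a fixed direction can see

To separate the generations, we use the standard splitting of a Green function according to heat time. Set $\sigma_0=\infty$, $\sigma_{J+1}=0$ and
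$$G_j=\int_{\sigma_{j+1}^2}^{\sigma_j^2}e^{-\tau}p_\tau\,d\tau\qquad(0\le j\le J).$$

**Lemma 3.3** *Suppose that AP.1–AP.2 hold and that $x\in\operatorname{supp}\mu$. Then*
$$(G_j*\mu)(x)\le(1+C\epsilon)\Omega.\tag{3.8}$$
*Moreover, if $j<i\le J$ and $\nu$ is a sum of fewer than $q_i$ distinct clusters of generation $i$, then*
$$(G_j*\nu)(x)\le C\epsilon\,4^{j-i}\Omega.\tag{3.9}$$

**Proof.** Let $x$ lie in the cluster $\alpha$ of generation $j$. If $j\ge1$, the centres of this generation are $2\delta_j$-separated, and any other cluster $\beta$ is at distance at least $|x_\alpha-x_\beta|/4$ from $x$. By (3.1) and (3.4), these other clusters contribute at most
$$\frac{C\sigma_j^4}{M_j}\sum_{\beta\ne\alpha}|x_\alpha-x_\beta|^{-d-2}\le\frac{C\delta_j^{2-d}}{M_j}\le C\epsilon\Omega .$$

If $j=J$, the cluster $\alpha$ is a single sphere. Averaging (3.2) over it bounds its contribution by $(1+C\epsilon)\Omega$.

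If $j<J$, let $x$ lie in the cluster $\alpha k$. By (3.1) and AP.2, this cluster contributes at most $C\Phi(\sigma_{j+1})/M_{j+1}\le C\epsilon\Omega$. By (3.2) and (3.6), each cluster $\alpha l$ with $l\ne k$ contributes at most
$$(1+C\epsilon)\,\Omega\,\omega(|y_k-y_l|)/m_{j+1}.$$
The two parts of (3.3) now give (3.8) and the case $i=j+1$ of (3.9).

Finally, let $i\ge j+2$. Then $G_j\le C\epsilon M_{j+1}\Omega$ everywhere, and $\nu$ has mass at most $1/M_{i-1}$. Since $M_{j+1}/M_{i-1}\le4^{j+2-i}$, (3.9) follows. □

We also need a version of Chernoff's bound in which a few terms may be discarded.

**Lemma 3.4** *Suppose that finitely many independent nonnegative random variables $X_\alpha$ satisfy $\sum\mathbb EX_\alpha\le\Theta$. Let $q\ge1$ be an integer and $\theta\in(0,1)$. Then, with probability at least $1-\theta^q$, fewer than $q$ of the variables can be discarded so that the others sum to at most $e\Theta/\theta$.*

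**Proof.** We may assume $\Theta>0$. Put $t=e\Theta/(\theta q)$ and $Y=\sum\min\{X_\alpha/t,1\}$. Then $\mathbb EY\le\theta q/e$, and Chernoff's bound gives $\mathbb P(Y\ge q)\le(e\,\mathbb EY/q)^q\le\theta^q$. If $Y<q$, fewer than $q$ variables exceed $t$, and the others sum to less than $qt$. □

We can now prove the central estimate.

**Lemma 3.5** *Suppose that AP.1–AP.4 hold, and fix $u\in V_r$. Then, with probability at least $1-J^2N^{-3}$,*
$$\|u\|_W^2\le(1+C\sqrt\epsilon)\,\Omega\,\|u\|_A^2.$$

**Proof.** We first pass from $W$ to $\mu$. By (3.7),
$$\|u\|_W^2=\int u^2d\mu+\int\sum_z\phi_{r,z}(x)\,(u(z)-u(x))^2\,d\mu(x).$$
On a finest cell $T$, the last integrand is at most $Ch^{2-d}\int_T|\nabla u|^2$. By AP.4, $T$ meets at most one sphere of generation $J$, so $\mu(T)\le C(h/\rho_J)^{d-1}/M_J$. Since $\rho_J^{2-d}\le CM_J\Omega$, we obtain
$$\|u\|_W^2\le\int u^2d\mu+C\epsilon\Omega\|u\|_A^2.\tag{3.10}$$

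Next, let $a_\xi=1+4\pi^2|\xi|^2$ for $\xi\in\mathbb Z^d$. The Fourier coefficients $\widehat G_j(\xi)$ are nonnegative, and their sum over $j$ is $1/a_\xi$. Define
$$\widehat u_j(\xi)=a_\xi\widehat G_j(\xi)\widehat u(\xi),\qquad E_j=\sum_\xi a_\xi^2\,\widehat G_j(\xi)|\widehat u(\xi)|^2.$$
Then $u=\sum u_j$ and $\|u\|_A^2=\sum E_j$. Each $u_j$ is continuous and is not random.

For a finite positive measure $\nu$, the Cauchy–Schwarz inequality in $\xi$ gives
$$\Big(\int u_j^2\,d\nu\Big)^2\le E_j\iint G_j(x-y)u_j(x)u_j(y)\,d\nu(x)\,d\nu(y).$$
Using $G_j\ge0$ and $2u_j(x)u_j(y)\le u_j(x)^2+u_j(y)^2$, we deduce that
$$\int u_j^2\,d\nu\le E_j\sup_{\operatorname{supp}\nu}(G_j*\nu).\tag{3.11}$$
For $j=J$, one applies this argument with $\sigma_{J+1}>0$ and lets $\sigma_{J+1}$ decrease to zero. The functions converge uniformly, while the kernels and energies increase to $G_J$ and $E_J$. In particular, (3.8) yields
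$$\int u_j^2\,d\mu\le(1+C\epsilon)\Omega E_j.\tag{3.12}$$

It remains to bound the cross terms. Fix $j<l$, put $i=\lceil(j+l)/2\rceil$, and condition on the centres of the generations before $i$. The clusters $\mu_\alpha$ of generation $i$ are then independent. Each is the translate by $\delta_i\zeta_\alpha$ of a measure independent of $\zeta_\alpha$. Its expectation therefore has density at most $C/(M_i\delta_i^d)$, and is supported in $B_\alpha$.

These balls are disjoint. Also, (3.11) for Lebesgue measure gives $\int u_l^2\,dx\le\sigma_l^2E_l$. Hence, by (3.4),
$$\sum_{|\alpha|=i}\mathbb E\int u_l^2\,d\mu_\alpha\le\frac{C\sigma_l^2E_l}{M_i\delta_i^d}\le C\epsilon\Big(\frac{\sigma_i}{\delta_i}\Big)^24^{i-l}\,\Omega E_l .$$
Apply Lemma 3.4 with $q=q_i$ and $\theta=\frac12(\sigma_i/\delta_i)^2$. By AP.3, except with probability $N^{-3}$, there is a sum $\nu$ of fewer than $q_i$ clusters of generation $i$ such that
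$$\int u_l^2\,d(\mu-\nu)\le C\epsilon\,4^{i-l}\Omega E_l.$$
On the discarded clusters, it is $u_j$ that is small: (3.9) and (3.11) give
$$\int u_j^2\,d\nu\le C\epsilon\,4^{j-i}\Omega E_j.$$
Applying the Cauchy–Schwarz inequality separately to $\nu$ and $\mu-\nu$, and using (3.12), we find that
$$\Big|\int u_ju_l\,d\mu\Big|\le C\sqrt\epsilon\,\Omega\,(2^{j-i}+2^{i-l})\sqrt{E_jE_l}\le C\sqrt\epsilon\,\Omega\,2^{-(l-j)/2}(E_j+E_l).$$
There are at most $J^2$ pairs $j<l$. Summing over them and adding (3.12) gives $\int u^2d\mu\le(1+C\sqrt\epsilon)\Omega\|u\|_A^2$ with the stated probability. We conclude by (3.10). □

### 3.3 The number of generations

We finally determine how many generations fit on the grid. The result contains the lower bound of Theorem 2.1.

**Theorem 3.6** *Suppose that $\epsilon\in(0,1)$, that $r$ is sufficiently large in terms of $d$ and $\epsilon$, and that $N\ge n$. Then there is a random nonzero weight $W$ such that every set $\mathcal D$ with $|\mathcal D|\le N$ satisfies*
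$$\lambda(W)\ge(1-\epsilon)\lceil(1-\epsilon)\Gamma\rceil\,\lambda_{\mathcal D}(W)$$
*with probability at least $1-1/N$.*

**Proof.** It suffices to prove the claim for small $\epsilon$, with the leading factor $1-\epsilon$ replaced by $1-C\sqrt\epsilon$. Put $J=\lceil(1-\epsilon)\Gamma\rceil-1$. The case $J=0$ is trivial, so assume that $1\le J<(1-\epsilon)\Gamma$.

If AP.1–AP.4 hold, then (3.4) and AP.4 imply $J\le r$, so that $J^2\le N$. The claim then follows from Lemmas 3.2 and 3.5 and a union bound over $\mathcal D$. We therefore only have to choose the parameters.

Consider first $d\ge3$. Take $m_j=m=\lceil3K\epsilon^{-2d}\rceil$ and $\sigma_j=\delta_j$. Then AP.3 holds. So do AP.1 and AP.2 for large $r$, because $m\to\infty$ and
$$\Phi(\delta_j)/\Phi(\rho_j)=m^{(d-2)/(d-7/4)-1}\to0 .$$
Assumption AP.4 follows from
$$\log_2\frac{\rho_0}{\rho_J}=\frac{J\log_2m}{d-2}\le(1-\epsilon)\,r\,\frac{\log_2m}{\log_2K}=(1-\epsilon+o(1))\,r.$$

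Now let $d=2$, and put $\Lambda=\log_2(K/r)\ge1$, so that $\log_2K=2^\Gamma\Lambda$. Since $\Gamma\ge1$ and $\Gamma-J\ge\epsilon\Gamma$,
$$\log_2\frac r{K^{1-2^{-J}}}=(2^{\Gamma-J}-1)\Lambda\ge(1-2^{-\epsilon})(\log_2K)^\epsilon\to\infty.\tag{3.13}$$
Write $t_j=\log_2(1/\rho_j)$, so that $t_j=m_jt_{j-1}$ and $t_0\ge1$. For a large constant $b=b(\epsilon)$, choose successively
$$m_j=\Big\lceil\sqrt{bK/t_{j-1}}\Big\rceil,\qquad\sigma_j=\rho_j^{\,\epsilon}.$$
As long as $t_{j-1}\le K$, we have $m_j\ge\sqrt b$ and $t_j\le2\sqrt{bKt_{j-1}}$. By induction and (3.13), for all $j\le J$,
$$t_j\le4bK\Big(\frac{t_0}{4bK}\Big)^{2^{-j}}\le4bt_0K^{1-2^{-J}}=o(r).$$
This keeps $t_j\le K$ and proves AP.4. For $b$ large enough, AP.1 holds and
$$\log_2(\delta_j/\sigma_j)=\epsilon t_j-t_{j-1}-4\log_2m_j\ge\tfrac12\epsilon t_j .$$
Since $\Phi(\sigma_j)=\epsilon\Phi(\rho_j)$, AP.2 follows. Finally, the left-hand side of AP.3 is at least $\epsilon^5m_jt_j=\epsilon^5m_j^2t_{j-1}\ge\epsilon^5bK\ge3K$. □

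## 4 Asymptotically optimal test directions

To attain the lower bound, we divide the levels into about $\Gamma$ consecutive groups and test each group almost exactly.

Let $\Pi_i$ be the $A$-orthogonal projection onto $V_i$. Set $R_i=i+1$ if $d=2$, and $R_i=2^{(d-2)i}$ if $d\ge3$. We use two standard finite-element estimates (see [2]):
$$\|u-\Pi_iu\|_{L^2}\le C2^{-i}\|u-\Pi_iu\|_A\quad(u\in V_r),\tag{4.1}$$
$$\|u\|_\infty^2\le CR_i\|u\|_A^2\quad(u\in V_i).\tag{4.2}$$
The first is the Aubin–Nitsche estimate. The second is the discrete Sobolev inequality if $d=2$, and follows from the Sobolev and inverse inequalities if $d\ge3$.

For each cell $T$ of level $s$, there is a $\psi_T\in V_s$ such that
$$\psi_T=1\text{ on }T,\qquad\|\psi_T\|_A^2\le C/R_s.\tag{4.3}$$
If $d\ge3$, take the function equal to one at the vertices of $T$ and to zero at the other nodes of level $s$. If $d=2$, average these functions over the $s+1$ cells of levels $0,\dots,s$ that contain $T$. The bound then holds because the functions of levels $i$ and $l$ have an $A$-inner product at most $C2^{-|i-l|}$.

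For $0\le s<t\le r$, let $U_{s,t}=\{u\in V_t:\Pi_su=0\}$ if $s>0$, and let $U_{0,t}=V_t$. We say that $\mathcal D$ *covers the group $(s,t)$ at cost $\beta$* if
$$\|u\|_W^2\le\beta\,\lambda_{\mathcal D}(W)\|u\|_A^2\quad\text{for all }u\in U_{s,t}\text{ and all weights }W.$$
If $0=t_0<\dots<t_p=r$, then $V_r$ is the $A$-orthogonal sum of the spaces $U_{t_{j-1},t_j}$. If $\mathcal D$ covers these groups at costs $\beta_j$, the triangle and Cauchy–Schwarz inequalities therefore give
$$\kappa(\mathcal D)\le\beta_1+\dots+\beta_p.\tag{4.4}$$

The next lemma combines a standard localization with Maurey's sampling argument (see Pisier [12]).

**Lemma 4.1** *Suppose that $\epsilon\in(0,1)$. Then there is a $B=B(d,\epsilon)\ge1$ such that every group $(s,t)$ can be covered*

1. *at cost $BR_t/R_s$ by at most $2^{ds}$ directions;*
2. *at cost $1+\epsilon$ by at most $2^{ds+B(t-s)R_t/R_s}$ directions.*

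**Proof.** Let $L$ be a large integer depending on $d$ and $\epsilon$. If $2^s\ge L+2$, a *box* is any of the $2^{ds}$ cubes made of $L^d$ cells of level $s$. Otherwise, the only box is the torus. Define
$$\lambda_{\rm loc}=\max_{Q\text{ a box}}\ \max_{0\ne v\in V_t}\frac{\sum_{z\in Q}w_zv(z)^2}{\|v\|_A^2}.$$
We first show that
$$\|u\|_W^2\le(1+C/L)\,\lambda_{\rm loc}\|u\|_A^2\qquad(u\in U_{s,t}).\tag{4.5}$$
This is clear if the box is the torus. Otherwise, let $\chi_Q\in V_s$ equal one at the nodes of $\overline Q$ and zero at the other nodes of level $s$. Let $v_Q\in V_t$ interpolate $\chi_Qu$. Then $v_Q=u$ on $Q$, and $v_Q$ vanishes beyond a collar of $Q$ that is one level-$s$ cell thick.

For adjacent nodes $y,y'$ of level $t$,
$$|v_Q(y)-v_Q(y')|\le|u(y)-u(y')|+2^{s-t}|u(y)|.$$
The energy of $v_Q$ on a collar cell $T$ is therefore at most $C\int_T(|\nabla u|^2+4^su^2)$. Each cell of level $s$ lies in $L^d$ boxes and in at most $CL^{d-1}$ collars. Using (4.1), we obtain
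$$L^d\|u\|_W^2\le\lambda_{\rm loc}\sum_Q\|v_Q\|_A^2\le\lambda_{\rm loc}(L^d+CL^{d-1})\|u\|_A^2,$$
which is (4.5).

Now let $\mathcal D$ contain the $2^{ds}$ functions $\psi_T$ of level $s$. By (4.3), every box satisfies
$$w(Q)\stackrel{\rm def}=\sum_{z\in Q}w_z\le CL^d\lambda_{\mathcal D}(W)/R_s.\tag{4.6}$$
Since (4.2) gives $\lambda_{\rm loc}\le CR_t\max_Qw(Q)$, the first statement follows.

For the second, let $k_y\in V_t$ be the discrete Green function of a node $y$ of level $t$, defined by $\langle k_y,v\rangle_A=v(y)$ for $v\in V_t$. By (4.2), $\|k_y\|_A^2\le CR_t$. For an integer $m$ chosen below, add to $\mathcal D$ all nonzero vectors
$$\pm k_{y_1}\pm\dots\pm k_{y_m}\tag{4.7}$$
whose nodes, not necessarily distinct, lie in the closure of a common box.

Assume $W\ne0$. By duality, there are a box $Q$ and numbers $g_z$ with $\sum_{z\in Q}w_zg_z^2=1$ for which the functional $v\mapsto\sum_{z\in Q}w_zg_zv(z)$ on $V_t$ has squared norm $\lambda_{\rm loc}$. It is represented by
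$$k=\sum_{y\in\overline Q}c_yk_y,\qquad c_y=\sum_{z\in Q}w_zg_z\phi_{t,y}(z),$$
and $\bar c\stackrel{\rm def}=\sum|c_y|\le\sqrt{w(Q)}$. Draw $y_1,\dots,y_m$ independently with probabilities $|c_y|/\bar c$. The vector $k'=(\bar c/m)\sum_i\operatorname{sign}(c_{y_i})k_{y_i}$ has mean $k$, and so some outcome satisfies
$$\|k-k'\|_A^2\le Cw(Q)R_t/m .$$
As $k'$ is a multiple of a vector (4.7),
$$\langle k,k'\rangle_A^2\le\|k'\|_W^2\le\lambda_{\mathcal D}(W)\|k'\|_A^2.$$
Splitting $k$ into its projection on the span of $k'$ and the orthogonal remainder, and using (4.6), we obtain
$$\lambda_{\rm loc}=\|k\|_A^2\le\lambda_{\mathcal D}(W)+\|k-k'\|_A^2\le\Big(1+\frac{CL^dR_t}{mR_s}\Big)\lambda_{\mathcal D}(W).$$
By (4.5), the cost is at most $1+\epsilon$ if $L$ is large and $m=\lceil L^{d+1}R_t/R_s\rceil$. The number of directions is at most
$$2^{ds}\Big(1+\big[2(L+1)^d2^{d(t-s)}\big]^m\Big),$$
which is of the stated form. □

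It remains to choose the groups.

**Proof of Theorem 2.1.** The lower bound follows from Theorem 3.6. For the upper bound, put $J=\lceil(1+\epsilon)\Gamma\rceil$. Since $\epsilon$ is arbitrary, it suffices to find at most $N$ directions with loss at most $(1+2\epsilon)J$.

Consider first $d\ge3$, and define
$$p=\Big\lceil\frac{\log_2K}{(1+\epsilon)(d-2)}\Big\rceil,\qquad K_1=Bp\,2^{(d-2)p},\qquad r'=\min\Big\{r,\Big\lfloor\frac{K-K_1}d\Big\rfloor\Big\}.$$
Note that $K_1=o(K/\log K)$. Divide $[0,r']$ into at most $\lceil r/p\rceil\le J$ groups of length at most $p$, and cover them by Lemma 4.1(2). This takes at most $\sum_{s<r'}2^{ds+K_1}\le N/7$ directions. Cover the groups $(s,s+1)$, $r'\le s<r$, by Lemma 4.1(1), which takes at most $n/7$ more.

By (4.4), the loss is at most $(1+\epsilon)J+2^{d-2}B(r-r')$. If $r'<r$, then $dr\le K<dr+K_1$. Hence $K\le2dr$ for large $r$, and
$$r-r'\le K_1/d+1=o(\Gamma).$$
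The desired bound follows.

Now let $d=2$. Put $K'=K/(2B+4)$ and
$$x_0=1,\qquad x_j=\min\big\{r+1,\lfloor\sqrt{K'x_{j-1}}\rfloor\big\},\qquad t_j=x_j-1 .$$
For large $r$, the sequence $x_j=R_{t_j}$ is nondecreasing and bounded by $K'$. Cover each nonempty group $(t_{j-1},t_j)$, $j\le J$, by Lemma 4.1(2). The binary logarithm of the number of directions used for one group is at most
$$2x_{j-1}+Bx_j^2/x_{j-1}\le(B+2)K'=K/2.$$
There are at most $r$ nonempty groups, so the total is at most $r\sqrt N\le N/2$. If $t_J=r$, we conclude by (4.4).

Otherwise $x_j\ge\frac12\sqrt{K'x_{j-1}}$ for all $j\le J$. Since $r=K^{1-2^{-\Gamma}}$, induction gives
$$r\ge x_J\ge\frac{K'}4\Big(\frac4{K'}\Big)^{2^{-J}}\ge\frac{r\,K^{2^{-\Gamma}-2^{-J}}}{8(B+2)}.\tag{4.8}$$
Lemma 4.1(1) therefore covers $(t_J,r)$ with at most $n/4$ directions, at cost at most $B'=16B(B+2)$. If $\Gamma<B'/\epsilon$, then $J-\Gamma\ge\epsilon/2$ bounds the exponent of $K$ in (4.8) below by a positive constant. This contradicts (4.8) for large $r$. Hence $B'\le\epsilon\Gamma\le\epsilon J$, and (4.4) completes the proof. □

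## 5 Application to multigrid trust-region methods

In our setting, the test directions of [8, Section 4] are, up to scaling,
$$\mathcal D_{\rm mg}=\{\phi_{i,y}: 0\le i\le r,\ y\text{ a node of level }i\}.$$
Their loss is proportional to the number of levels. The mechanism is the known insufficiency of single-box tests recalled in Section 1, and we include the short proof for comparison.

**Theorem 5.1** *Suppose that $d\ge2$ and $r\ge1$. Then $cr\le\kappa(\mathcal D_{\rm mg})\le Cr$.*

**Proof.** Note that $\|\phi_{i,y}\|_A^2$ is of order $2^{-(d-2)i}$, and that at most $2^d$ basis functions of level $i$ are nonzero at any point. For $u\in U_{i-1,i}$, it follows that
$$\|u\|_W^2\le2^d\sum_yu(y)^2\|\phi_{i,y}\|_W^2\le C\lambda_{\mathcal D_{\rm mg}}(W)\,4^i\|u\|_{L^2}^2\le C\lambda_{\mathcal D_{\rm mg}}(W)\|u\|_A^2,$$
where (4.1) is used for $i>1$. The upper bound now follows from (4.4).

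For the lower bound, distribute a unit weight equally over the nodes with $z_1=z_2=0$. Then $\|\phi_{i,y}\|_W^2\le C2^{-(d-2)i}$, so $\lambda_{\mathcal D_{\rm mg}}(W)\le C$. Now take the two-dimensional function (4.3) for the finest cell containing the origin, viewed as a function of the first two coordinates. It satisfies $\|\psi_T\|_W=1$ and $\|\psi_T\|_A^2\le C/r$, so $\lambda(W)\ge cr$. □

Comparison with Corollary 2.2 shows that the multigrid directions are not optimal. Among sets of polynomial size, however, they can be improved only by a factor of order $\ln\ln n$ when $d\ge3$. In the plane, $n$ well-chosen directions reduce the loss to a triple logarithm.

We next verify that the loss is realized within the framework of [8]. Its assumptions AF.1–AF.4 require $f$ to be twice continuously differentiable and bounded below, with a bounded Lipschitz Hessian. When no test direction has negative curvature, its Algorithm 2.1 allows any step of norm at most the radius $\Delta_k$ whose model decrease is at least
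$$\kappa_{\rm red}\|g_k\|\min\Big\{\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\Big\}.\tag{5.1}$$
Here $g_k$ and $H_k$ are the gradient and Hessian of the model, and the norms are Euclidean.

**Theorem 5.2** *Suppose that $\mathcal D$ is finite and that the real numbers $\lambda$ and $\kappa$ satisfy $1<\lambda<\kappa\le\kappa(\mathcal D)$. Then there is a function of the form (2.1), satisfying AF.1–AF.4 of [8], with the following properties.*

1. *At every point $u$, we have $(1-\lambda)A\preceq\nabla^2f(u)\preceq A$, and $\langle v,\nabla^2f(u)v\rangle\ge(1-\lambda/\kappa)\|v\|_A^2$ for all $v\in\mathcal D$.*
2. *The origin is critical, and $\langle v,\nabla^2f(0)v\rangle=(1-\lambda)\|v\|_A^2$ for some $v\ne0$.*
3. *If $\kappa_{\rm red}\le3/8$, then, from every point of a nonempty open set, Algorithm 2.1 of [8] admits a run converging to the origin. This run uses exact quadratic models, and every iteration is a test iteration.*

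**Proof.** Choose $W$ with $\lambda(W)=\lambda$ and $\lambda_{\mathcal D}(W)\le\lambda/\kappa$. Let $F$ be smooth and even, with $0\le F''\le1$, $F(t)=t^2/2$ for $|t|\le1$, and $F''(t)=0$ for $|t|\ge2$. Take $F_z=w_zF$ in (2.1). Since $F$ grows linearly and has bounded second and third derivatives, AF.1–AF.4 hold. The first two properties follow from $H\preceq\nabla^2f(u)\preceq A$, where $H=A-W=\nabla^2f(0)$.

The matrix $H$ has a positive eigenvalue, because its curvature is positive along $\mathcal D$. A corresponding eigenvector belongs to the open cone
$$\big\{u:\ \langle u,Hu\rangle>\|Hu\|^2/(1+\|H\|)\big\}.$$
Start in this cone with $\|u_0\|<\min\{1,\Delta_0\}$, and take the steps $s_k=-u_k/2$. The model decrease is $\frac38\langle u_k,Hu_k\rangle$, which is at least (5.1). The model agrees with $f$ on the unit ball, so every step is accepted and the radius never decreases. Thus $u_k=2^{-k}u_0\to0$. □

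Taking $\lambda=2$ gives a concrete reading of Corollary 2.2. For any test sets of polynomial size and all large $n$, there are objectives whose curvature, relative to the energy, always lies in $[-1,1]$ and reaches $-1$ at a critical point. Yet every test direction reports curvature $1-o(1)$ at every point.

## 6 Conclusions and extensions

For the class (2.1) on uniform periodic grids, we have found the asymptotically best form of the guarantee (2.2) that $N\ge n$ fixed directions can provide, apart from the transition points of the staircase. No polynomial number of directions makes this guarantee independent of the mesh. Quasi-polynomially many make it asymptotically exact in the plane, whereas the threshold is $\exp(n^{1-2/d+o(1)})$ in higher dimensions.

The lower bound extends in two simple ways. Since the distribution in Theorem 3.6 does not depend on $\mathcal D$, the bound also holds for random test sets drawn independently of the problem. It also applies to exact tests on $N$ fixed subspaces of dimension at most $p$, as performed by block smoothers. Indeed, replacing the $A$-unit sphere of each subspace by an $\epsilon$-net of at most $(3/\epsilon)^p$ points reduces $\lambda_{\mathcal D}$ by a factor no worse than $(1-\epsilon)^2$. Up to this factor, the bound thus holds with $K$ replaced by $\log_2N+p\log_2(3/\epsilon)$.

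Some limitations should be kept in mind. The weights of Section 3 concentrate on finer sets as the mesh is refined, so the results concern a worst case over problems at each resolution. They describe the criterion (1.2), and do not restrict methods that adapt their directions to the Hessian. The steps in Theorem 5.2 are admissible for the general algorithm of [8], but we do not claim that a particular V-cycle generates them. Finally, the example of [8, Section 4], which defeats the coarse-grid test of Borzì and Kunisch [1], is detected by coordinate directions on the finer grids. Ours is not, but it requires $d\ge2$ and many levels.
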